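# Bidding Games with Rewards: The Growth Rate of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete poorman bidding game with rewards (DPBGr), two players bid for the right to move a token, the winner pays the bank, and both collect rewards at the vertices they visit. We ask how the budget needed to reach a target grows with the opponent's budget $y$. We answer this for all games in which ties always go to the same player.

Let $\rho$ be the critical budget ratio of the continuous game without rewards. At every vertex with a path to the target, the threshold is either $\rho y+O(1)$ or $\rho y+(c+o(1))\,y^{m/(m+1)}$. Here $c>0$ is algebraic and $m$ is an integer with $1\le m\le n-2$, where $n$ is the number of vertices. All these exponents occur.

We also show that the threshold is bounded exactly when the reachability player has a positional growth strategy. Testing a proposed constant bound on the threshold is in NP ∩ coNP. So is testing the exponent, at vertices from which the target always remains reachable.

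## 1 Introduction

In a bidding game, two players move a token on a directed graph, and an auction decides who makes each move. Under *poorman* bidding the winner pays the bank [12], and under *discrete* bidding all bids are integers [3, 7]. Pinkas [14] added rewards at the vertices, which gives the class DPBGr. As in that paper, *Roxy* tries to reach a target $t$ and *Sam* tries to stop her. The *threshold* $th_v(y)$ is the least budget with which she wins from $v$ when Sam has budget $y$.

Two results of [14] concern large $y$. The first compares a DPBGr with the continuous poorman game (CPBG) on the same graph. It amounts to $th_v(y)=\rho_vy+o(y)$, where $\rho_v$ is the critical budget ratio of the CPBG. The second says that $th_v$ is bounded if Roxy has a *growth strategy*, under which every loop enriches her, or costs her nothing and makes Sam poorer. When $\rho_v=0$, these results leave room for every rate between constant and linear. We ask which rates occur.

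**Example 1.1 (One coin costs a square root).** Take the edges $v_1\to v_1$, $v_1\to v_2$, $v_2\to v_1$ and $v_2\to t$, and let Roxy win ties. Without rewards she needs no money, since each move by Sam costs him a coin.

Now give Sam one coin whenever the token enters $v_1$. If he has any money, he can answer the bid $0$ at $v_1$ forever. So Roxy must pay a coin for each visit to $v_2$, where she bids everything she has. Starting with $x$ coins, she drains $(x-1)+(x-2)+\dots+1$ coins from Sam. Hence $th_{v_1}(y)$ is the least $x$ with $x(x-1)/2\ge y$, which is asymptotic to $\sqrt{2y}$.

Our main result lists all possible behaviors.

**Theorem 1.2.** *Consider a reachability DPBGr with $n$ vertices in which ties always go to the same player. For every vertex $v$ with a path to $t$, exactly one of the following holds.*

1. *$th_v(y)=\rho_vy+O(1)$.*
2. *$th_v(y)=\rho_vy+(c+o(1))\,y^{m/(m+1)}$ for an integer $1\le m\le n-2$ and an algebraic number $c>0$.*

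*Under either tie rule, every $m\ge1$ occurs in a game with $m+2$ vertices.*

Thus rewards save Roxy at most a constant compared with the CPBG, while they can cost her $y^{1/2},y^{2/3},y^{3/4},\dots$ No threshold grows like $\log y$, $y^{1/3}$ or $y^{3/5}$.

We also prove the converse of the growth-strategy theorem of [14], with the same budget on both sides (Theorem 4.3). The existence of a growth strategy is placed in NP in [14]. We place it in NP ∩ coNP (Theorem 7.2).

The closest result without rewards is due to Avni et al. [3]. When Roxy wins ties, they prove $th_v(y)\le\rho_vy$ on all graphs and $th_v(y)=\rho_vy+O(1)$ on acyclic graphs. Example 1.1 shows that one rewarded cycle breaks both statements. In games with charging [1], budgets are rescaled after every round, so our question does not arise.

Our method is to fix an *exchange rate* $\lambda$, at which one of Roxy's coins is worth $\lambda$ of Sam's, and to ask how high she must bid to profit from every loop. This refines the disadvantaged loops of [14] and resembles the slope games used for one-counter nets [11]. The required bid is bounded or grows like an integer power $\lambda^m$. We prove this with the base-$\lambda$ method of Chen et al. [5], also used by Shen [15]. A budget $x$ then buys an exchange rate of order $x^{1/m}$, so spending it drains about $x^{1+1/m}$ of Sam's coins. Our proofs do not rely on the results of [14].

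## 2 Preliminaries

**Games.** A DPBGr consists of a finite directed graph $(V,E)$ without dead ends, a target $t$ whose only successor is $t$, and rewards $r_r,r_s:V\to\mathbb N$ for Roxy and Sam. Roxy wins when $t$ is reached, so we set the rewards at $t$ to $0$. Let $n=|V|\ge2$ and
$$R=2+\sum_v\bigl(r_r(v)+r_s(v)\bigr).$$
On a simple path or cycle, each player collects less than $R$. Put $\tau=0$ if Sam wins ties and $\tau=1$ if Roxy does. Constants in asymptotic notation may depend on the game.

**Rounds.** A configuration $(v,x,y)$ lists the vertex, Roxy's budget and Sam's budget. A winning strategy of Roxy must beat every strategy of Sam, so we may let her bid first. She *announces* $(u,b)$ with $u\in succ(v)$ and an integer $0\le b\le x$. Sam has two kinds of response.

- He may *concede*, leading to $(u,\ x-b+r_r(u),\ y+r_s(u))$.
- If $b+\tau\le y$, he may *outbid* and choose $w\in succ(v)$, leading to $(w,\ x+r_r(w),\ y-b-\tau+r_s(w))$.

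When $b=\tau=0$, conceding is the same as outbidding and choosing $u$. Extra money never hurts, so we may ignore higher bids by Sam. For the same reason, Roxy wins from $(v,x,y)$ exactly when $x\ge th_v(y)$, and $th_v$ is nondecreasing.

**Traps.** A *trap* is a vertex with no path to $t$. Let $V_0$ be the set of *trap-free* vertices, those with no path to a trap. Let $V_+$ be the set of vertices with paths both to $t$ and to a trap.

A *component* is a strongly connected component of the graph induced on $V_0\setminus\{t\}$. Its *exits* are the successors of its vertices that lie outside it.

**Continuous thresholds.** The threshold ratios $Th(v)\in[0,1]$ of the CPBG equal $0$ at $t$ and $1$ at traps. Elsewhere they satisfy
$$Th(v)=\frac{Th(v^+)}{1-Th(v^-)+Th(v^+)},\tag{1}$$
where $v^-$ and $v^+$ are successors of least and greatest ratio [2, 12]. Put $\rho_v=Th(v)/(1-Th(v))$.

By induction along paths, (1) gives $\rho_v<\infty$ outside the traps and $\rho_v>0$ on $V_+$. It also gives $\rho_v=0$ on $V_0$, as one sees by considering a maximizer of $\rho$ on $V_0$ that is closest to $t$.

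**Mean-payoff games.** In a finite mean-payoff game, both players have positional strategies that are optimal from every position [8, 16]. Roxy will always be the maximizer. If the value of a position is positive, all cycles reachable from it under her optimal strategy have positive weight. Otherwise, all cycles reachable from it under Sam's optimal strategy have nonpositive weight.

## 3 Loops at an exchange rate

**Definition 3.1 (Good profile).** A *profile* $(s,b)$ on a set $K\subseteq V\setminus\{t\}$ assigns an announcement $(s_v,b_v)$ to each $v\in K$. Its *graph* is the following multigraph on $K$, labeled with budget changes $(\Delta x,\Delta y)$.

- Each edge $(v,w)$ inside $K$ gives a *Sam edge* labeled $(r_r(w),\ r_s(w)-b_v-\tau)$.
- Each $v$ with $s_v\in K$ gives a *Roxy edge* $(v,s_v)$ labeled $(r_r(s_v)-b_v,\ r_s(s_v))$.

Labels add along paths. For an integer $\lambda\ge R$, the *$\lambda$-weight* of a path is $\lambda\Delta x-\Delta y$. The profile is *$\lambda$-good* if every cycle has positive $\lambda$-weight. It suffices to check simple cycles.

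For a component $K$, let $X_K(\lambda)$ be the least value of $\max_vb_v$ over the $\lambda$-good profiles on $K$.

**Claim 3.2.** *Let $K$ be a component and $\lambda\ge R$.*

*(a) A profile that is $\lambda'$-good for some $\lambda'\ge\lambda$ is $\lambda$-good.*

*(b) $X_K(\lambda)\le R(n\lambda+1)^{|K|-1}$.*

*(c) For a $\lambda$-good profile with bids at most $X$, every path with $\ell$ edges has weight at least $\ell/n-C(\lambda+X)$, where $C$ depends only on the game.*

*Proof.* (a) A simple cycle has $\Delta y<R$, so its $\lambda$-weight is positive if $\Delta x\ge1$. If $\Delta x\le0$, its $\lambda$-weight is at least its $\lambda'$-weight.

(b) At a vertex at distance $j$ from the exits, bid $\xi_j=R(n\lambda+1)^{|K|-j}$ for a move closer to them. Let $j$ be the least distance on a given simple cycle. The cycle leaves a vertex at distance $j$ by a Sam edge, and all its Roxy edges start at distance greater than $j$. So its weight exceeds $\xi_j-n\lambda\xi_{j+1}-R\ge0$, where the middle term is absent if $j=|K|$.

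(c) Close a Roxy edge $(v,s_v)$ to a simple cycle using Sam edges. The weight of this cycle is positive and at most $\lambda(R-b_v)+n(X+1)$. Hence $\lambda b_v=O(\lambda+X)$, and every edge has weight at least $-O(\lambda+X)$. A path with $\ell$ edges decomposes into a simple path and at least $\ell/n-1$ simple cycles, each of weight at least $1$. ∎

When Roxy has no good profile, Sam can enforce the opposite inequality.

**Claim 3.3.** *Let $K$ be a component and $\lambda\ge R$. At each $v\in K$, fix a nonempty set of allowed announcements with bids at most $X$. Suppose that no profile of allowed announcements is $\lambda$-good. Then Sam has a rule for responding to allowed announcements that keeps the token in $K$ and guarantees, on every finite play,*
$$\Delta x\le R\qquad\text{and}\qquad\lambda\Delta x-\Delta y\le\lambda R+n(X+1).$$
*Here we disregard whether Sam can afford his responses.*

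*Proof.* The component contains a cycle, since otherwise every profile is good. Consider the mean-payoff game with $\lambda$-weights in which Roxy chooses an allowed announcement and Sam chooses a response that stays in $K$.

Roxy's optimal positional strategy is a profile, so its graph has a cycle of nonpositive weight. Sam can reach that cycle from anywhere by Sam edges. All values are therefore nonpositive, and under Sam's optimal strategy every cycle has $\lambda\Delta x\le\Delta y$. A simple cycle has $\Delta y<\lambda$, and hence $\Delta x\le0$.

Deleting cycles from a play thus decreases neither quantity in the claim. Both bounds hold for the simple path that remains. ∎

Next we determine how good profiles scale with $\lambda$. Fix a component $K$, an integer $m\ge1$ and a choice of successors $s$. Let $L_m(s)\subseteq\mathbb R^K$ be the set of limits of sequences $b^i/\lambda_i^m$, where $\lambda_i\to\infty$ and $(s,b^i)$ is $\lambda_i$-good.

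**Claim 3.4.** *(a) For every integer $A\ge1$, the set $L_m(s)$ agrees on $[0,A)^K$ with a finite union of rational polytopes.*

*(b) If $\beta\in L_m(s)$, then for every $\lambda\ge R$ there is a $\lambda$-good profile $(s,b)$ with $b=\beta\lambda^m+O(\lambda^{m-1})$.*

*Proof.* Write a bid vector $b\in[0,A\lambda^m)^K$ as $\sum_{j<m}d_j\lambda^j$. The digit vectors $d_j$ with $j<m-1$ lie in $[0,\lambda)^K$. The top digit $z=d_{m-1}=\lfloor b/\lambda^{m-1}\rfloor$ lies in $[0,A\lambda)^K$.

The condition that a given simple cycle has weight at least $1$ takes the form
$$\sum_{j=0}^m a_j\lambda^j\ge0.$$
Each $a_j$ is an affine function of the digits, with integer coefficients independent of $\lambda$. In particular $|a_j|\le D\lambda$ for an integer constant $D$.

Define carries by $k_0=0$ and $k_{j+1}=\lfloor(a_j+k_j)/\lambda\rfloor$. The sum is nonnegative exactly when $k_{m+1}\ge0$. Since $\lambda\ge2$, induction gives $|k_j|\le2D$. For each of the finitely many choices of carries, the conditions
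$$k_{j+1}\lambda\le a_j+k_j<(k_{j+1}+1)\lambda\tag{2}$$
are linear in $\lambda$ and the digits.

Hence the set $S$ of pairs $(\lambda,z)$ arising from good profiles is definable in Presburger arithmetic. By [10], it is a finite union of sets of the form $a+\mathbb Np_1+\dots+\mathbb Np_k$, with nonzero periods $p_i=(\mu_i,z_i)\in\mathbb N\times\mathbb N^K$. Every $\mu_i$ is positive, because $z<A\lambda$ on $S$.

Let $P$ be the union, over these sets, of the polytopes $\mathrm{conv}\{z_i/\mu_i\}$. For $(\lambda,z)\in S$ with $\lambda$ large, $z/\lambda$ is within $O(1/\lambda)$ of $P$. So $L_m(s)\cap[0,A)^K\subseteq P$.

Conversely, let $\beta=\sum_i\theta_iz_i/\mu_i$ be a convex combination from one of the polytopes. Given $\lambda\ge R$, consider
$$(\lambda',z')=a+\sum_i\lceil\theta_i\lambda/\mu_i\rceil\,p_i\in S.$$
Then $\lambda\le\lambda'\le\lambda+O(1)$ and $z'=\beta\lambda+O(1)$. A corresponding $\lambda'$-good profile has $b=\beta\lambda^m+O(\lambda^{m-1})$, and it is $\lambda$-good by Claim 3.2(a). This proves (a), and (b) follows by taking $A$ large. ∎

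**Definition 3.5 (Degree).** Let $m_K$ be the least integer $m\ge0$ with $X_K(\lambda)=O(\lambda^m)$. For $v\in V_0$, let $\deg(v)$ be the largest $m_K$ over the components reachable from $v$, with $\deg(t)=0$.

Claim 3.2(b) gives $\deg(v)\le n-2$. Claim 3.4(b) gives, for $m\ge1$,
$$m_K<m\iff 0\in L_m(s)\text{ for some }s.\tag{3}$$

## 4 Growth strategies and bounded thresholds

We begin with a crude bound, obtained from escalating bids as in [12, 14].

**Claim 4.1.** *If $v\in V_0$, then $th_v(y)$ is finite for all $y$, and $th_v(y)=o(y)$.*

*Proof.* Fix an integer $\lambda\ge1$. At distance $j$ from $t$, Roxy bids $\xi_j=2R(n\lambda+1)^{n-j}$ to move closer. End a *phase* whenever Sam outbids.

If he outbids at distance $j$, then during that phase Roxy has paid some amount $Q\le n\xi_{j+1}$. Sam has paid at least $\xi_j\ge\lambda Q+2R$ and collected less than $2R$. His budget therefore falls by more than $\lambda Q$.

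So there are finitely many completed phases, and together they cost Roxy at most $y/\lambda$. She wins with $y/\lambda+n\xi_1$ coins. Since $\lambda$ was arbitrary, the claim follows. ∎

**Definition 4.2 (Positional growth strategy).** Let $v\in V_0\setminus\{t\}$, and let $U$ be the set of vertices other than $t$ that are reachable from $v$. A *positional $B$-growth strategy* from $v$ is a profile on $U$ whose graph satisfies the following.

1. Every cycle has $\Delta x>0$, or has $\Delta x=0$ and $\Delta y<0$.
2. Every path from $v$ to a vertex $u$ has $B+\Delta x\ge b_u$.

This is the positional form of the notion in [14, Section 6]. That definition also bounds the change in Sam's budget on a loop relative to Roxy's gain. We read this as a bound on his gain only, since he can lose any amount by overbidding. It then follows from condition 1, which gives $\Delta y\le R\,\Delta x$ on every cycle.

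**Theorem 4.3.** *Let $v\ne t$ and $B\in\mathbb N$. Then $th_v(y)\le B$ for all $y$ if and only if $v$ is trap-free and Roxy has a positional $B$-growth strategy from $v$.*

*Proof.* The "if" direction is the growth-strategy theorem of [14], and we include a short proof. Roxy can afford to follow the profile by condition 2. Every simple cycle has $R$-weight at least $1$, so $Rx-y\to\infty$ on any play avoiding $t$. By Claim 4.1 she eventually reaches a winning configuration and switches to a winning strategy.

For the converse, put $P_u=\sup_y th_u(y)$. Suppose that $u\ne t$ and $P_u<\infty$. Some announcement $(s,b)$ is winning at $(u,P_u,y)$ for infinitely many $y$. Considering Sam's responses gives $P_u+r_r(w)\ge P_w$ for all $w\in succ(u)$, and also
$$b\le P_u,\qquad P_u-b+r_r(s)\ge P_s.\tag{4}$$
Hence $P$ is finite on all vertices reachable from $v$, and $v$ is trap-free. Call an announcement at $u$ *safe* if it satisfies (4).

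Define a mean-payoff game on $U$. At $u$, Roxy holds $P_u$ coins and makes a safe announcement, and Sam responds. If the token reaches $t$, or reaches $w$ with Roxy holding more than $P_w$, the game enters a sink with a loop of weight $1$. Otherwise it continues at $w$, and the round has weight $-\Delta y$.

Suppose that the value at some $u$ is nonpositive. Sam's optimal strategy then avoids the sink and gives $\Delta y\ge0$ on every reachable cycle. If he uses it from $(u,P_u,y)$, his budget stays above $y-O(1)$. For large $y$ he can afford all his responses, and every threshold $th_w$ with $w\in U$ equals $P_w$ at his current budget. He answers an unsafe announcement by conceding, which leaves Roxy below the threshold. So she loses from $(u,P_u,y)$, a contradiction.

All values are therefore positive. Take Roxy's optimal positional strategy as the profile. Every edge $(u,w)$ of its graph has $\Delta x\ge P_w-P_u$. Since $B\ge P_v$ and $b_u\le P_u$, condition 2 holds. Moreover, every cycle has $\Delta x\ge0$. A cycle with $\Delta x=0$ has equality on each edge, so it is a cycle of the mean-payoff game and has $\Delta y<0$. ∎

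**Corollary 4.4.** *If $v\in V_0$ and $\deg(v)=0$, then $th_v$ is bounded.*

*Proof.* On each component reachable from $v$, the function $X_K$ is bounded. So a single profile is $\lambda$-good for infinitely many $\lambda$, and its cycles satisfy condition 1. Together these profiles form a $B$-growth strategy with $B=\sum_ub_u$. ∎

## 5 Thresholds at trap-free vertices

**Theorem 5.1.** *Let $m\ge1$ and $\alpha=m/(m+1)$. For every $v\in V_0$ with $\deg(v)\le m$, the limit $c_v=\lim_y th_v(y)/y^\alpha$ exists, is finite and is algebraic. It is positive if and only if $\deg(v)=m$.*

*Proof.* We use induction over the components, starting from $c_t=0$. Let $K$ be the component of $v$, and assume the theorem for its exits. Put $\kappa_u=c_u$ for exits $u$ and $\kappa_u=0$ for $u\in K$, and let $\kappa=\max_u\kappa_u$.

Call $c\ge\kappa$ *feasible* if there are $s$ and $\beta\in L_m(s)$ with
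$$\beta_w\le(c-\kappa_{s_w})(\alpha c)^m\qquad\text{for all }w\in K.\tag{5}$$
To interpret this, note that on the curve $x=cy^\alpha$ the exchange rate is $\lambda=dy/dx=y^{1-\alpha}/(\alpha c)$, so $y^\alpha=(\alpha c\lambda)^m$. Condition (5) says that Roxy can pay $\beta_w\lambda^m$ and still afford the threshold of the exit she bids for.

Since $m_K\le m$, all large $c$ are feasible, and feasibility is preserved when $c$ increases. Let $c^*$ be the infimum of the feasible numbers. It is algebraic by Claim 3.4(a) and the Tarski–Seidenberg theorem. As the sets $L_m(s)$ are closed, (3) shows that $c^*=0$ exactly when $\kappa=0$ and $m_K<m$, that is, when $\deg(v)<m$. It remains to show that $th_v(y)/y^\alpha\to c^*$.

Below, $Y$ is a large integer and $Y'=\lfloor(1-\varepsilon)Y\rfloor$. All $o(\cdot)$ terms refer to $Y\to\infty$ and are uniform along the play.

**Upper bound.** Let $c>c_2>c_1$ with $c_1$ feasible, and choose $\varepsilon>0$ with $c(1-\varepsilon)>c_2$. Put $F(y)=\max_{w\in K}th_w(y)$. We show that, for large $Y$,
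$$F(Y)\le\max\{F(Y'),cY'^\alpha\}+c(Y^\alpha-Y'^\alpha).\tag{6}$$
Iterating (6) bounds $F(Y)-cY^\alpha$ from above, as required.

Let Roxy start anywhere in $K$ with $x_0$, the right side of (6) rounded down, against budget $Y$. Put $\lambda=\lfloor Y^{1-\alpha}/(\alpha c_2)\rfloor$. Claim 3.4(b) gives a $\lambda$-good profile with
$$b_w\le(c_1-\kappa_{s_w}+o(1))Y^\alpha.$$
She follows it while the token is in $K$ and $y>Y'$. By Claim 3.2(c), after $\ell$ rounds inside $K$,
$$x\ge x_0+\frac{y-Y}{\lambda}+\frac{\ell}{n\lambda}-o(Y^\alpha).\tag{7}$$

One round costs Sam $O(Y^\alpha)$, so $y\ge(1-\varepsilon)Y-o(Y)$ throughout. Thus $x\ge x_0-(\varepsilon\alpha c_2+o(1))Y^\alpha$. Concavity gives $Y^\alpha-Y'^\alpha\ge\varepsilon\alpha Y^\alpha$, and so
$$x\ge\max\{F(Y'),cY'^\alpha\}.\tag{8}$$

Let $\hat y=\max\{y,Y\}$. Then $x\ge c_2\hat y^\alpha$. For $y\le Y$ this follows from (8). For $y>Y$ it follows from (7) and concavity, since $1/\lambda\ge\alpha c_2Y^{\alpha-1}$.

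Every exit $u$ has $th_u(y+R)\le(\kappa_u+o(1))\hat y^\alpha$. Since $c_2>c_1\ge\kappa$, Roxy can afford every bid, and every response that leaves $K$ gives her a winning configuration.

If $y\le Y'$ is reached inside $K$, she wins by (8). If the play continues indefinitely, (7) gives $x-y/\lambda\to\infty$. By Claim 4.1 she then reaches a winning configuration and switches strategy. This proves (6).

**Lower bound.** If Roxy has $O(y^\alpha)$ coins, Sam can move the token to any exit at cost $O(y^\alpha)$, while she gains less than $R$. Hence $\liminf th_v(y)/y^\alpha\ge\kappa$, which settles the case $c^*=\kappa$.

Otherwise let $\kappa<c<c_1<c^*$, and choose $\varepsilon>0$ with $c_1(1-\varepsilon)>c$. Put $G(y)=\min_{w\in K}th_w(y)$. We show that, for large $Y$,
$$G(Y)\ge\min\{G(Y'),cY'^\alpha\}+c(Y^\alpha-Y'^\alpha).\tag{9}$$
Iterating (9) bounds $G(Y)-cY^\alpha$ from below, as required.

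Put $\lambda=\lfloor Y^{1-\alpha}/(\alpha c_1)\rfloor$ and $X=c_1Y^\alpha$. Allow the announcements $(u,b)$ with $b\le(c_1-\kappa_u)Y^\alpha$. For large $Y$, no allowed profile is $\lambda$-good, since otherwise a convergent subsequence would make $c_1$ feasible.

Let Roxy start in $K$ with a budget $x_0$ below the right side of (9), against budget $Y$. Sam follows the rule of Claim 3.3 while $y>Y'+X+1$. He can afford to do so, and throughout we have $y\ge Y'$ and $x\le cY^\alpha+R$. There are three cases.

- *Roxy makes an announcement $(u,b)$ that is not allowed.* Since $x<X$, the vertex $u$ is an exit. Sam concedes, leaving her at most $(\kappa_u-c_1+c)Y^\alpha+2R$. She needs at least $th_u(Y')\ge(\kappa_u(1-\varepsilon)-o(1))Y^\alpha$. As $\varepsilon\kappa_u<c_1-c$, she loses.
- *Sam's budget falls to $Y'+X+1$ or below.* Claim 3.3 gives $x\le x_0-(\varepsilon\alpha c_1-o(1))Y^\alpha$. Concavity gives $c(Y^\alpha-Y'^\alpha)\le(\varepsilon\alpha c/(1-\varepsilon)+o(1))Y^\alpha$. Hence $x<G(Y')$, and she loses.
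- *Neither happens.* The token stays in $K$ forever, and she loses.

This proves (9). ∎

**Example 5.2 (Every exponent occurs).** For $k\ge2$, take vertices $v_1,\dots,v_k$ and $v_{k+1}=t$, with edges $v_i\to v_{i+1}$ and $v_i\to v_1$ for $i\le k$. The only reward is $r$ coins for Sam at $v_1$. Assume that $a=r+1-\tau\ge1$.

A good profile has $s_{v_i}=v_{i+1}$ for all $i$, since otherwise its Roxy edges contain a cycle of nonpositive weight. Such a profile is $\lambda$-good exactly when
$$b_i\ge a+\lambda(b_1+\dots+b_{i-1})\qquad\text{for all }i.$$
Hence $X_K(\lambda)=a(1+\lambda)^{k-1}$, and the degree is $m=k-1$. Feasibility becomes $a\le c(\alpha c)^m$, so
$$th_{v_1}(y)\sim a^{1/k}\left(\frac{ky}{k-1}\right)^{(k-1)/k}.$$
When Sam wins ties, this holds even without rewards.

## 6 The error of the CPBG approximation

We now allow traps. For $v\in V_0\cup V_+$, put $f_v(y)=th_v(y)-\rho_vy$.

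**Notation 6.1.** For $v\in V_+$, let $\rho_v^-$ and $\rho_v^+$ be the least and greatest values of $\rho$ on $succ(v)$. Let $N^-(v)$ and $N^+(v)$ be the sets of successors attaining them.

A set $Z\subseteq V_0\cup V_+$ is *stable* if every $v\in Z\cap V_+$ has $N^-(v)\cap Z\ne\emptyset$ and, when $\rho_v^+<\infty$, also $N^+(v)\subseteq Z$.

Intuitively, Roxy can keep optimal play of the CPBG inside a stable set until it reaches $V_0$. The next three claims show that the error at $v$ is inherited from the trap-free vertices where such play arrives. They are proved in Appendix A.

**Claim 6.2.** *Every $f_v$ is bounded from below.*

**Claim 6.3.** *Let $Z$ be stable and $0\le\alpha<1$. If $f_u=O(y^\alpha)$ on $Z\cap V_0$, then $f_v=O(y^\alpha)$ on $Z$. Moreover, $f_v=o(y)$ for all $v\in V_0\cup V_+$.*

**Claim 6.4.** *Let $Z$ be stable and let $\alpha\in(0,1)$ be rational. Suppose that $f_v(y)/y^\alpha$ has a finite algebraic limit on $Z\cap V_0$ and tends to infinity on $(V_0\cup V_+)\setminus Z$. Then it has a finite algebraic limit $c_v\ge0$ for every $v\in Z$, and $\{v\in Z:c_v=0\}$ is stable.*

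*Proof of Theorem 1.2.* We construct stable sets $Z_{n-2}\supseteq\dots\supseteq Z_0$ with two properties:

- $Z_m\cap V_0=\{v:\deg(v)\le m\}$.
- Every vertex of $(V_0\cup V_+)\setminus Z_m$ satisfies alternative 2 with an integer greater than $m$.

Start with $Z_{n-2}=V_0\cup V_+$. Given $Z_m$ with $m\ge1$, Theorem 5.1 lets us apply Claim 6.4 with $\alpha=m/(m+1)$. The vertices with $c_v>0$ satisfy alternative 2 with the integer $m$. Those with $c_v=0$ form $Z_{m-1}$.

On $Z_0$, Corollary 4.4 and Claim 6.3 with $\alpha=0$ give alternative 1. The last assertion of the theorem is Example 5.2. ∎

## 7 Computing the exponent

The degree of a component can be tested at a single exchange rate of polynomial bit length. The following claim is proved in Appendix A.

**Claim 7.1.** *One can compute in polynomial time an integer $\Lambda\ge R$ such that, for every component $K$ and $1\le m\le n$,*
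$$m_K<m\iff X_K(\Lambda^2)\le\Lambda^{2m-1}.$$

**Theorem 7.2.** *With all numbers in binary, the following problems are in NP ∩ coNP.*

1. *Given a game, a trap-free vertex $v$ and $m$, is $\deg(v)\le m$?*
2. *Given a game, a vertex $v$ and $B$, is $th_v(y)\le B$ for all $y$?*

*Proof.* We first express both problems as mean-payoff games with at most $n$ states and exponentially many announcements.

For problem 1, Claim 7.1 leaves us to test $X_K(\lambda)\le X$ on the reachable components that contain a cycle. This holds exactly when the game from the proof of Claim 3.3, with all bids up to $X$ allowed, has positive value.

For problem 2, we may assume $v\in V_0\setminus\{t\}$, and we use Theorem 4.3. Condition 2 of Definition 4.2 bounds all bids by $B+R$. Play on $U$ with these bids, and make $t$ a sink of weight $1$. Give Sam one extra response to a bid $b$: he may reset the token to $v$, with label $(B-b,-R)$. Use $\lambda$-weights with $\lambda=2R+n(B+R+1)$.

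Every simple cycle now has $|\Delta y|<\lambda$. So a simple cycle without a reset is positive exactly when it satisfies condition 1. One with a reset has $\Delta y<0$, and is positive exactly when the path before the reset satisfies condition 2. Under condition 1, it suffices to check condition 2 on simple paths. Hence the value at $v$ is positive exactly when a positional $B$-growth strategy exists.

In either game, let $W$ bound the absolute weights. Each value is at most $0$ or at least $1/n$. Let $\delta$ be the largest power of two not exceeding $1/(16n^2W)$, and define
$$T(h)_w=\max_{(u,b)}\ \min_{\text{responses}}\Bigl(\delta\cdot\frac{\text{weight}}{W}+(1-\delta)\,h_{\text{next state}}\Bigr).$$
This is a $(1-\delta)$-contraction, in the maximum norm, of a cube $[-1,1]^d$ with $d\le n$. It can be evaluated in polynomial time by binary search, because the inner minimum is concave in $b$.

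Its fixed point $h^*$ is the normalized discounted value, and $Wh^*$ is within $2nW\delta$ of the mean-payoff value [16]. If $\|T(h)-h\|_\infty\le\delta^2$, then $\|h-h^*\|_\infty\le\delta$, so $Wh$ is within $1/(4n)$ of the mean-payoff value. Rounding $h^*$ gives such an $h$ with polynomially many bits, and it certifies either answer. ∎

**Remark 7.3.** A recent result, stated as [13, Lemma 4], applies to any self-map of $[-1,1]^d$ that is nonexpansive in the maximum norm and given by a dyadic evaluation oracle. It finds a point moved by at most $2^{-q}$ in time polynomial in $d$ and $q$. Applied to $T$, that result puts both problems in P.

## 8 Discussion

We have determined the possible growth rates of thresholds in reachability DPBGr when ties always go to the same player. The linear term depends only on the graph. Any further unbounded term comes from trap-free components, where Sam can be worn down only by repeated threats. Growth strategies account for all bounded thresholds, and every other threshold is $\Omega(\sqrt y)$.

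Our results do not compute $th_v(y)$ for a given $y$, and we give no rate for the $o(1)$ term. We also leave open the complexity of finding the exponent at vertices that can reach a trap, and whether other tie-breaking mechanisms give the same list of exponents.

## A Omitted Proofs

**One round in $V_+$.** Fix $v\in V_+$, and write $\rho^\pm$ for $\rho_v^\pm$. Put
$$p_v=\frac{\rho^+}{1+\rho^+},\qquad\gamma_v=\frac{1+\rho^-}{1+\rho^+},$$
with $p_v=1$ and $\gamma_v=0$ if $\rho^+=\infty$. Equation (1) says $\rho_v=p_v(1+\rho^-)$. Hence $1-\gamma_v=\rho_v-\rho^-$, and $\rho^+\gamma_v=\rho_v$ when $\rho^+$ is finite. Either $v$ is *flat*, meaning $\rho^-=\rho_v=\rho^+$, or $\rho^-<\rho_v<\rho^+$.

The *surplus* of $(v,x,y)$ is $e=x-\rho_vy$. Write Roxy's bid as $b=(1-\gamma_v)y+a$ with $a$ real. The next budgets $x',y'$ satisfy
$$\begin{aligned}
x'-\rho^-y'&=e-a+O(1)&&\text{if Sam concedes,}\\
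x'-\rho^+y'&=e+\rho^+a+O(1)&&\text{if Sam outbids and }\rho^+<\infty.
\end{aligned}\tag{10}$$
In the second case $y'=\gamma_vy-a+O(1)$. Let $\rho_{\max}$ be the largest finite value of $\rho$. The errors in (10) are at most $C_1=(1+\rho_{\max})(R+1)$, even if the bid is rounded down. If $\rho^+=\infty$, Sam can outbid and enter a trap exactly when $a+\tau\le0$.

**A potential.** Rank the vertices of $V_+$ as $1,2,\dots$ by increasing $\rho_v$, breaking ties by increasing distance to $t$ and then arbitrarily. Give rank $0$ to $V_0$. If $v$ is not flat, all of $N^-(v)$ has lower rank than $v$. If $v$ is flat, some successor does.

Let $\pi\in(0,1/2]$ be a lower bound on all $p_v$ and all nonzero $1-p_v$. Put $g_v=1-(\pi/2)^{\mathrm{rank}(v)}\in[0,1)$ and $\eta=(\pi/2)^n$. Then
$$qg_u+(1-q)\le g_v-\eta\qquad\text{if }\mathrm{rank}(u)<\mathrm{rank}(v)\text{ and }\pi\le q\le1.\tag{11}$$

**Proof of Claim 6.2.** Let $M=(C_1+1)/\eta$, and let $H$ be a sufficiently large constant. We show that Sam can maintain
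$$e<-H-Mg_v$$
until a trap is reached. This invariant cannot hold on $V_0$, where $e=x\ge0$, so he wins. It also forces $y>H/\rho_{\max}$.

At $v$, put $g^-=\max_{u\in N^-(v)}g_u$ and $a^*=M(g^--g_v)+C_1$.

If $a\ge a^*$, Sam concedes, and (10) gives $x'-\rho^-y'<-H-Mg^-$. This preserves the invariant if Roxy moves to $N^-(v)$. At any other successor $u$ that is not a trap, the surplus is lower by a further $(\rho_u-\rho^-)y'$. This is at least $M$ when $H$ is large, so the invariant is again preserved.

If $a<a^*$, Sam outbids. When $\rho^+=\infty$, (11) with $q=1$ gives $a^*\le-1$, so he can enter a trap. Otherwise he chooses $w\in N^+(v)$, of lower rank if $v$ is flat. By (11), $p_vg^-+(1-p_v)g_w\le g_v-\eta$. The new surplus is less than
$$-H-Mg_v+\rho^+a^*+C_1\le-H-Mg_w+(1+\rho^+)(C_1-M\eta)\le-H-Mg_w.$$
The same estimate shows $x-\rho^+(y-b-\tau)<0$. Hence $y>b+\tau$, and his bid is affordable. ∎

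**Proof of Claim 6.3.** Choose $A,H\ge0$ with $th_u(y)\le Ay^\alpha+H$ on $Z\cap V_0$. We also require $th_w(y)\le\rho_v^+y+H$ whenever $v\in Z\cap V_+$, $\rho_v^+<\infty$ and $w\in succ(v)\setminus Z$.

The second requirement is vacuous for $Z=V_0\cup V_+$. We therefore run the argument first for this set with $\alpha=(n-2)/(n-1)$, as Corollary 4.4 and Theorem 5.1 permit. This shows that all $f_w$ are finite and $o(y)$. For a general stable set, each such $w$ has $\rho_w<\rho_v^+$, so the requirement then holds for large $H$.

Put $C_2=C_1+AR+1$ and $M=(C_2+1)/\eta$. Define the *slack* of a configuration as
$$\sigma=e-Ay^\alpha-Mg_v-H.$$
By Claim 6.2, it suffices to show that Roxy wins from $v\in Z$ when $\sigma\ge0$. On $Z\cap V_0$ this holds by the choice of $A$ and $H$.

While the token is in $Z\cap V_+$, Roxy sets her new rewards aside and does not count them in $x$. The estimates (10) remain valid. At $v$ she chooses $u\in N^-(v)\cap Z$ of lower rank, which exists by stability. She bids
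$$b=\lfloor(1-\gamma_v)y+a^*\rfloor,\qquad\text{where }a^*=M(g_v-g_u)-C_2.$$
By (11), $a^*\ge1$. The bid is affordable because $e\ge Mg_v\ge a^*$. In one round, $Ay^\alpha$ increases by at most $AR$.

If Sam concedes, (10) shows that the slack grows by at least $1$. If $\rho^+=\infty$, he cannot outbid. Otherwise, if he outbids and moves to $w$, then (10) and (11) give
$$\begin{aligned}
x'-\rho^+y'-Ay'^\alpha-H&\ge\sigma+1+M+(1+\rho^+)\bigl[M\bigl(g_v-p_vg_u-(1-p_v)\bigr)-C_2\bigr]\\
&\ge\sigma+1+M.
\end{aligned}$$
If $w\notin Z$, she now wins by the second requirement on $H$. If $w\in Z$, the slack has again grown by at least $1$.

The slack is at most $x$, which never increases. So the token leaves $Z\cap V_+$ after finitely many rounds, in a configuration that Roxy wins. ∎

**Proof of Claim 6.4.** We compare upper and lower limits as in [4], using a maximum principle of the kind found in [12]. For $v\in Z$, let $\overline c_v$ and $\underline c_v$ be the upper and lower limits of $f_v(y)/y^\alpha$. By Claims 6.2 and 6.3 they are finite and nonnegative. For $v\in Z\cap V_+$, put $q_v=(1-p_v)\gamma_v^\alpha$ and
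$$\Phi(c)_v=p_vc^-+q_vc^+,\qquad c^-=\min_{u\in N^-(v)\cap Z}c_u,\quad c^+=\max_{w\in N^+(v)}c_w.$$
The second term is omitted if $\rho^+=\infty$.

*Step 1: $\overline c\le\Phi(\overline c)$.* Let the surplus be $\mu y^\alpha+O(1)$, with $\mu>\Phi(\overline c)_v$ and $y$ large. Roxy bids for a successor attaining $\overline c^{\,-}$, with
$$a=(\mu-\overline c^{\,-}-\varepsilon)y^\alpha+O(1)$$
for a small $\varepsilon>0$. If $v$ is flat or $\rho^+=\infty$, the coefficient of $y^\alpha$ is positive. So the bid is nonnegative in all cases, and it cannot be outbid when $\rho^+=\infty$.

Paying the bid leaves surplus $(\overline c^{\,-}+\varepsilon)y^\alpha+O(1)$, so it is affordable and she wins if Sam concedes. If he outbids, then $y'\sim\gamma_vy$ and
$$x'-\rho^+y'=\bigl[(1+\rho^+)(\mu-p_v\overline c^{\,-})-\rho^+\varepsilon\bigr]y^\alpha+O(1).$$
The bracket exceeds $\gamma_v^\alpha\overline c^{\,+}$ for small $\varepsilon$, so she wins at every vertex of $N^+(v)$. At the other successors her surplus is linear in $y$, and she wins because $f_w=o(y)$.

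*Step 2: $\underline c\ge\Phi(\underline c)$.* Let the surplus be $\mu y^\alpha+O(1)$ with $\mu<\Phi(\underline c)_v$. Put $\theta=\mu-\underline c^-+\varepsilon$ for a small $\varepsilon>0$.

If $a\ge\theta y^\alpha$, Sam concedes, and $x'-\rho^-y'\le(\underline c^--\varepsilon)y^\alpha+O(1)$. Roxy then loses at every successor. In $N^-(v)\cap Z$ this follows from the definition of $\underline c^-$, and in $N^-(v)\setminus Z$ from the hypothesis. Every other successor is a trap or is covered by Claim 6.2.

If $a<\theta y^\alpha$, Sam outbids. When $\rho^+=\infty$ we have $\theta<0$, so he can enter a trap. Otherwise he moves to a vertex attaining $\underline c^+$, keeping at least $y''=\lfloor\gamma_vy-\theta y^\alpha-1\rfloor>0$ coins. Now $x'-\rho^+y''\le(\mu+\rho^+\theta)y^\alpha+O(1)$, and $\mu+\rho^+\theta<\gamma_v^\alpha\underline c^+$ for small $\varepsilon$. So Roxy loses.

*Step 3: comparison.* Suppose that $c\le\Phi(c)$ and $d\ge\Phi(d)$ on $Z\cap V_+$, and that $c=d$ on $Z\cap V_0$. We show $c\le d$.

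Assume $D=\max_v(c_v-d_v)>0$. Among the vertices attaining $D$, keep those with least $\rho_v$, and among these keep those with greatest $c_v$. Call the resulting set $Q\subseteq V_+$. For $v\in Q$,
$$D\le p_v(c^--d^-)+q_v(c^+-d^+).$$
Both differences are at most $D$, while $p_v>0$ and $p_v+q_v\le1$. Hence $c^--d^-=D$, and a vertex attaining $d^-$ also attains $D$. By the minimality of $\rho_v$, the vertex $v$ is flat.

Therefore $q_v=1-p_v>0$ and $c^+-d^+=D$. A vertex attaining $c^+$ also attains $D$, so $c^+\le c_v$. Together with $c_v\le p_vc^-+(1-p_v)c^+$, this gives $c^-=c^+=c_v$, and then $d^-=d^+=c_v-D$. Thus all successors of $v$ lie in $Q$. This is impossible for all $v\in Q$, because they have paths to $t\notin Q$.

*Conclusion.* The three steps give $\overline c=\underline c$. They also show that this common limit is the unique solution of $c=\Phi(c)$ with the given values on $Z\cap V_0$.

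The proofs of Claims 6.2 and 6.3 use only equations (1) and their boundary values, and they yield $\rho_v=\lim th_v(y)/y$. So those equations have a unique solution, which is algebraic by the Tarski–Seidenberg theorem. The coefficients of $\Phi$ are then algebraic, and by the same theorem so is $c$.

Finally, $c_v=0$ forces $c^-=0$. When $\rho^+<\infty$ it also forces $c^+=0$, since $q_v>0$. The zero set is therefore stable. ∎

**Proof of Claim 7.1.** Take $A=1$ in the proof of Claim 3.4, and fix $s$ and the carries of all simple cycles. Conditions (2), the digit bounds and $\lambda\ge R$ form a linear system in at most $n^2+1$ nonnegative integer variables. Its coefficients have polynomial bit length.

We use the following bound [6, 9]. The solution set of such a system is a finite union of sets $a+\mathbb Np_1+\dots+\mathbb Np_k$. The entries of the bases and periods have bit length polynomial in the number of variables and in the bit length of the coefficients, regardless of the number of inequalities. Let $M_0\ge1$ be the resulting bound on these entries, and put $\Lambda=4nR(2M_0)^n$.

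We show that if $X_K(\lambda)\le\lambda^m/\Lambda$ for some $\lambda\ge\Lambda$, then
$$X_K(\lambda')\le\Lambda\lambda'^{\,m-1}\qquad\text{for all }\lambda'\ge R.\tag{12}$$

Take a profile witnessing the hypothesis, and one of the sets above that contains its vector of $\lambda$ and digits. Its top digit satisfies $\|z\|_1\le n\lambda/\Lambda$. If every nonzero period had a nonzero $z$-part, we would get $\lambda\le M_0(1+n\lambda/\Lambda)\le\lambda/2$. So some nonzero period $p$ has zero $z$-part. Its $\lambda$-part is positive, because all digits stay below $\lambda$.

The point $a+\lambda'p$ describes a $\lambda''$-good profile with $\lambda'\le\lambda''\le2M_0\lambda'$ and top digits at most $M_0$. Its bids are at most $(2M_0)^m\lambda'^{\,m-1}$. Claim 3.2(a) now gives (12).

If $X_K(\Lambda^2)\le\Lambda^{2m-1}$, the hypothesis holds at $\lambda=\Lambda^2$, and (12) gives $m_K<m$. Conversely, if $m_K<m$, the hypothesis holds for large $\lambda$, and (12) at $\lambda'=\Lambda^2$ gives $X_K(\Lambda^2)\le\Lambda^{2m-1}$. ∎
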